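\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\mest}{m_{\mathrm{est}}}
\newcommand{\msel}{m_{\mathrm{sel}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{The Leaderboard Tax:\\ When Active Calibration Audits Can Share Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One test set measures the accuracy of every model on a leaderboard. Active querying makes calibration much cheaper to measure, but it chooses the test set for one model. Can other models use those labels? We answer this, up to logarithmic factors, for every pattern of similarity among the models. Let the distance between two models be how differently they rank their errors by confidence. For error rate $\eps$ and $L$-Lipschitz calibration curves, the minimax number of labels for auditing all models to precision $\delta$ is $\widetilde\Theta(H\eps/\delta^2)$. Here $H$ is the \emph{length} of the leaderboard: its one-dimensional Hausdorff content, measured in units of $\delta/(L\eps)$. Choosing a nearly best-calibrated model costs as much. There are three consequences.
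(1)~A single benchmark of $m$ labels, built around a reference model, audits any future model at distance $\tau$ with error $\widetilde O(\sqrt{\eps/m}+(L\eps^2\tau/m)^{1/3})$, and is optimal for all $\tau$ at once.
(2)~For dissimilar models the cost grows linearly in their number until it reaches the cost of passive sampling.
(3)~Along a training run, periodically rebuilding the benchmark gains nothing over the better of building it once and building it for every checkpoint.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A random sample can answer questions that nobody had in mind when it was drawn. A designed experiment gives up some of that generality in exchange for precision. Calibration audits face the same trade. A passive test set serves all models but is expensive. An active audit saves labels by concentrating them on a few confidence levels of one model, and a second model may scatter those inputs over all of its own levels.

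\citet{wang2026} argues that the expected calibration error (ECE) costs order $\delta^{-3}$ passive labels and order $\delta^{-2}$ active labels to estimate to precision $\delta$. That paper finds many leaderboard gaps too small for passive benchmarks to resolve, and recommends active querying. Its active rate, however, concerns one model, and a leaderboard has many. We ask how many labels it takes to audit them all.

Single-model results leave a polynomial gap. For fixed $L$ and $\eps$, they place the cost for $K$ models between about $\delta^{-2}$ and $\min\{K\delta^{-2},\delta^{-3}\}$. Theorem~\ref{thm:law} closes the gap and improves both ends. For example, $K=1/\delta$ models at mutual distance $\sqrt\delta$ cost $\widetilde\Theta(\delta^{-5/2})$. In general the optimal audit clusters the models and builds one benchmark per cluster. Each cluster costs a fixed charge plus a charge proportional to its diameter. We call the total the \emph{leaderboard tax}.

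\textbf{Surprise 1: An active benchmark can be reused} (\S\ref{sec:reuse}). One set of inputs, chosen from a reference ranking alone, achieves the active rate on the reference model and the passive rate on unrelated models. It is also optimal at every distance in between.

\textbf{Surprise 2: Active audits do not amortize} (\S\ref{sec:amortize}). Measuring $K$ accuracies multiplies the label cost by at most $O(\log K)$. Measuring $K$ calibration errors can multiply it by $K$, even for an adaptive auditor who sees all the models in advance and only has to name a winner.

\textbf{Surprise 3: Periodic refreshing does not help} (\S\ref{sec:refresh}). For steadily or diffusively drifting checkpoints, one of the two extreme schedules is optimal up to logarithms.

\paragraph{Concrete scale.} \citet{wang2026} reports $\eps\approx0.16$ and $L\approx1.4$ on MMLU. At $\delta=0.02$ our unit of length is then about $0.09$. Models whose rankings differ by less than nine percentile points can share an audit, while about a dozen dissimilar models exhaust the advantage of active querying. These figures omit constants and logarithms and only illustrate the scaling.

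\section{The Leaderboard Tax}
\label{sec:law}

\textbf{Setup.} Inputs have law $P$ and labels are denoted $Y$. A model gives an answer $\hat y(x)$ and a confidence $p(x)$. Write $Z=\one\{Y\ne\hat y(X)\}$ for its error indicator and $q=1-p(X)$ for its claimed error probability. Its calibration gap and calibration error are
\[
\Delta(u)=\E[Z\mid q=u]-u,\qquad \ECE=\E|\Delta(q)|.
\]
The model is \emph{admissible} if $\Delta$ has an $L$-Lipschitz version, $\E Z\le\eps$ and $\E q\le\eps$. The last condition follows from the previous one unless the model is underconfident on average.

Each model comes with a \emph{ranking} $R=R(X)$, the percentile of the input when inputs are sorted by confidence. Formally, $R$ is uniform on $[0,1]$ and $q=Q(R)$ for a nonincreasing $Q:[0,1]\to[0,1]$. Ties may be broken in any way, if necessary using a uniform variable appended to the input. A model has \emph{displacement at most $\tau$} from a ranking $U$ if
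\[
\E\big[Z\,|R-U|\big]\le\eps\tau .
\]
This is Spearman's footrule evaluated on the model's errors. It always holds with $\tau=1$. It holds with $\tau=\|R-U\|_\infty$, which can be computed without labels. It holds with $\tau=0$ for monotone recalibrations of a model with ranking $U$.

Let $d$ be a pseudometric on $[K]$ with values in $[0,1]$. A \emph{$d$-leaderboard} consists of a joint law for $(X,Y)$ and $K$ admissible models such that model $k$ has displacement at most $d(j,k)$ from $R_j$, for all $j,k$. The models may give different answers. The auditor knows $P$, $d$, $L$, $\eps$ and all the models. It may adaptively choose any input $x$ and receive a label drawn from the law of $Y$ given $X=x$.

We consider two tasks, each to be solved with probability at least $2/3$ on every $d$-leaderboard. Let $\mest$ be the least number of queries that suffices to estimate all $K$ calibration errors within $\delta$. Let $\msel$ be the least number that suffices to output a model whose ECE is within $2\delta$ of the smallest. Clearly $\msel\le\mest$.

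Throughout, $K\ge2$, $\eps\le1$, $0<\delta\le\eps/8$ and $0<L\le\eps/\delta$. In particular every $L\le8$ is allowed. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants, and tildes hide powers of $\ell=\log(K/\delta)$. For $r>0$ define
\[
H_r(d)=\min_{\text{partitions }\mathcal P\text{ of }[K]}\ \sum_{S\in\mathcal P}\Big(1+\frac{\diam S}{r}\Big).
\]
Up to a factor of two, $rH_r$ is the one-dimensional Hausdorff content of $([K],d)$ when every covering set is charged at least $r$. The \emph{length} of the leaderboard is
\[
H=H_w(d),\qquad\text{where } w=\frac{\delta}{L\eps}.
\]

\begin{theorem}[Leaderboard Tax]
\label{thm:law}
For every pseudometric $d$ as above,
\[
c\,\ell^{-6}\,\frac{\eps}{\delta^2}\,H\ \le\ \msel\ \le\ \mest\ \le\ C\,\ell^{5}\,\frac{\eps}{\delta^2}\,H .
\]
The upper bound is attained by an auditor that chooses all inputs before seeing any label.
\end{theorem}

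\begin{proof}[Proof sketch]
\emph{Upper:} Build the benchmark of Theorem~\ref{thm:reuse} for each part of an optimal partition.

\emph{Lower:} Extract about $H$ models that are spread at least as widely as equally spaced points on a line. Assign confidence levels by a random tree code, in which nearby models share their leading digits. Give each extracted model its own hidden pattern of calibration gaps. By moment matching, the auditor learns almost nothing about the size of a model's gaps until it spends about $\eps/\delta^2$ labels on one pair of that model's levels. The number of models that a single query can help is controlled by a critical branching process, and is polylogarithmic on average. Full proof: Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\section{Surprise 1: An Active Benchmark Can Be Reused}
\label{sec:reuse}

Fix a reference ranking $U$ and a budget $m\ge2$. For $v\in[0,1]$ let $\kappa_v$ be the probability density on $[0,1]$ with
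\[
\kappa_v(u)\ \propto\ \frac1{|u-v|+1/m}.
\]
To draw a \emph{batch of size $t$}, draw a centre $V\sim\kappa_0$, and then draw $t$ independent inputs with density $\kappa_V(U(x))$ with respect to $P$. Let $J$ be the largest integer with $(J+1)2^J\le m$. The \emph{harmonic benchmark} consists of $2^{J-j}$ batches of size $2^j$ for each $j=0,\dots,J$, all independent. It uses at most $m$ labels and depends only on $P$, $U$ and $m$.

\begin{theorem}[Reusable Benchmark]
\label{thm:reuse}
Suppose $m\eps\ge1$ and $L\le\sqrt{m/\eps}$, and put $m'=m/\log^4(m+1)$. Let $\tau\in[0,1]$. There is an estimator, computed from the labelled harmonic benchmark, the model and $(L,\eps,\tau)$, such that every admissible model with displacement at most $\tau$ from $U$ satisfies
\[
\Big(\E\big(\widehat\ECE-\ECE\big)^2\Big)^{1/2}\ \le\ C\left[\sqrt{\frac{\eps}{m'}}+\Big(\frac{L\eps^2\tau}{m'}\Big)^{1/3}\right].
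\]
\end{theorem}

\begin{proof}[Proof sketch]
Divide the new model's ranking into about $b$ bins, at a bias of order $L\eps/b$. Each batch estimates the gap in the bin containing its centre by importance sampling. Up to a logarithm, the weight of an input equals its distance from the centre. The variance is therefore linear in the displacement, about $\eps(1+b\tau)$. Multilevel Monte Carlo across the batch sizes handles the absolute value. Optimize over $b$. Full proof: Appendix~\ref{app:upper}.
\end{proof}

The Lipschitz constant thus enters only through the product $L\tau$. In terms of labels, precision $\delta$ costs $\widetilde O\big(\eps\delta^{-2}(1+\tau/w)\big)$. Knowing $\tau$ in advance would not help.

\begin{corollary}[Optimality at Every Displacement]
\label{cor:reuse}
Suppose a scheme collects $m$ labels, possibly adaptively, knowing $P,U,L,\eps,\tau,\delta$. It is then shown an admissible model with displacement at most $\tau$ from $U$, and it always estimates that model's ECE within $\delta$ with probability at least $2/3$. Then
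\[
m\ \ge\ \frac{c}{\log^7(1/\delta)}\Big(\frac{\eps}{\delta^2}+\frac{L\eps^2\tau}{\delta^3}\Big).
\]
\end{corollary}

\begin{proof}
Take $K=2+\lfloor\tau/w\rfloor\le2+\delta^{-2}$ and $d(j,k)=\tau$ for $j\ne k$. Then $H=\min\{K,1+\tau/w\}=1+\tau/w$. Running the scheme $O(\log K)$ times with $U=R_1$ and taking medians estimates all $K$ calibration errors. Apply Theorem~\ref{thm:law}.
\end{proof}

\section{Surprise 2: Active Audits Do Not Amortize}
\label{sec:amortize}

By Bernstein's inequality, $O(\eps\delta^{-2}\log K)$ random labels estimate the accuracies of any $K$ admissible models within $\delta$. Calibration behaves differently.

\begin{corollary}[Model Families]
\label{cor:families}
Divide the $K$ models into $F$ nonempty families. Let distinct models have distance $\tau$ within a family and distance $1$ across families. Then both $\msel$ and $\mest$ are
\[
\widetilde\Theta\left(\frac{\eps}{\delta^2}\,\min\Big\{K,\ \ F\Big(1+\frac{L\eps\tau}{\delta}\Big),\ \ 1+\frac{L\eps}{\delta}\Big\}\right).
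\]
\end{corollary}

Here the families have equal sizes. For unequal sizes $K_1,\dots,K_F$, the first two entries of the minimum are replaced by $\sum_f\min\{K_f,1+\tau/w\}$.

\begin{proof}
A part meeting two families costs $1+1/w$, which already pays for the partition with a single part. Otherwise each family is partitioned separately, at optimal cost $\min\{K_f,1+\tau/w\}$.
\end{proof}

The three entries correspond to one audit per model, one benchmark per family, and passive sampling (see the end of Appendix~\ref{app:upper}). When $F=K$ there is no similarity assumption at all, and the cost is $\widetilde\Theta(\eps\delta^{-2}\min\{K,1+L\eps/\delta\})$. So in the worst case, once a leaderboard has $L\eps/\delta$ models, active querying saves at most logarithmic factors over random sampling.

\section{Surprise 3: Periodic Refreshing Does Not Help}
\label{sec:refresh}

Let the models be checkpoints with $d(j,k)=\psi(|j-k|)$, where $\psi:[0,\infty)\to[0,1]$ is concave and nondecreasing and $\psi(0)=0$. Steady drift corresponds to $\psi(t)=\min\{1,at\}$ and diffusive drift to $\psi(t)=\min\{1,a\sqrt t\}$. Since a benchmark loses precision as the model moves away from it, one might expect a best intermediate interval at which to rebuild it.

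\begin{corollary}[Training Runs]
\label{cor:drift}
For such checkpoints, $H=\min\{K,\ 1+\psi(K-1)/w\}$. Hence, up to logarithmic factors, it is minimax optimal either to audit each checkpoint separately or to build one harmonic benchmark around the first checkpoint and keep it.
\end{corollary}

\begin{proof}
By concavity, a part with $n$ checkpoints has diameter at least $\psi(n-1)\ge\frac{n-1}{K-1}\psi(K-1)$. A partition into $s$ parts therefore costs at least $s+\frac{K-s}{K-1}\psi(K-1)/w$. This bound is affine in $s$, and it is attained at $s=1$ and at $s=K$.
\end{proof}

This statement concerns a changing model in a fixed world. The verification half-life of \citet{wang2026} also covers a changing world, where old labels can become wrong.

\section{Related Work}
\label{sec:related}

\textbf{Calibration estimation.} Passive estimation and testing for one model are studied by \citet{lee2023}, \citet{futami2024} and \citet{chatterjee2026}, among others. The rare-error setting and the contrast between active and passive audits come from \citet{wang2026}. We use none of that paper's theorems. Its active upper bound assumes that a Lipschitz gap is near zero only on a short interval, which fails for $\Delta\equiv0$. The case $\tau=0$ of Theorem~\ref{thm:reuse} gives that rate up to logarithms for admissible models. Our passive cost has $\eps^2$ where that paper has $\eps$ because we exploit the bound $\E q\le\eps$.

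\textbf{Active evaluation and reuse.} \citet{kossen2021} and \citet{ji2021} select test inputs actively, the latter also for calibration. \citet{sawade2012} actively compare the risks of models. \citet{tomanek2011} study empirically whether training data selected for one learner can serve another. \citet{mania2019} show that similar models can share a passive test set more efficiently, by improving the union bound for accuracy. We know of no earlier minimax bounds for sharing active labels among calibration audits.

\textbf{Nested expectations.} The ECE of one model is a nested expectation, and our telescoping estimator is the standard multilevel one, which costs $O(\delta^{-2}\log^2(1/\delta))$ for a Lipschitz outer function \citep[\S1.1]{giles2023}. For recent work on the exact logarithmic factors, see \citet{nguyen2027} and the preprints of Dewasurendra discussed there. Those results concern a single conditioning variable, whereas each of our models conditions on a different one. Reusing simulation output through likelihood ratios is developed by \citet{feng2017}. Inverse-distance sampling as a way to serve all scales at once is familiar from \citet{kleinberg2000}.

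\textbf{Lower-bound tools.} We use the moment-matching priors of \citet{lepski1999} and \citet{cai2011}, the tree embedding of \citet{frt2004}, and a discrete form of Frostman's lemma \citep{mattila1995}. The union bound in Lemma~\ref{lem:code} follows the usual argument that random codes are list decodable. Critical percolation on a tree plays a similar role in the Kakeya constructions of \citet{bateman2008}.

\section{Conclusion}
\label{sec:conclusion}

Auditing the calibration of a leaderboard costs about $\eps/\delta^2$ labels per unit of length. Active querying is therefore most useful for a few models, or for many models that rank inputs alike. An evaluator who expects further models can spread each batch of queries harmonically around its centre. This costs only logarithmic factors and keeps the labels useful for those models.

\textbf{Limitations and open problems.} The bounds in Theorem~\ref{thm:law} differ by $\ell^{11}$. We have not optimized the logarithms or run experiments. The theorem is minimax over leaderboards with given displacement bounds, and a particular collection of rankings may be cheaper. We assume that the input law is known and that the models are chosen independently of the benchmark. The estimator, though not the benchmark, uses bounds on $L$, $\eps$ and $\tau$. The range $L>\eps/\delta$ remains open.

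\begin{thebibliography}{99}

\bibitem[Bateman and Katz(2008)]{bateman2008}
M.~Bateman and N.~H. Katz. Kakeya sets in Cantor directions. \emph{Mathematical Research Letters}, 15, 2008.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2), 2011.

\bibitem[Chatterjee and Barber(2026)]{chatterjee2026}
A.~Chatterjee and R.~F. Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.

\bibitem[Fakcharoenphol et~al.(2004)]{frt2004}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69(3), 2004.

\bibitem[Feng and Staum(2017)]{feng2017}
M.~Feng and J.~Staum. Green simulation: Reusing the output of repeated experiments. \emph{ACM Transactions on Modeling and Computer Simulation}, 27(4), 2017.

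\bibitem[Futami and Fujisawa(2024)]{futami2024}
F.~Futami and M.~Fujisawa. Information-theoretic generalization analysis for expected calibration error. In \emph{NeurIPS}, 2024.

\bibitem[Giles(2023)]{giles2023}
M.~B. Giles. MLMC techniques for discontinuous functions. arXiv:2301.02882, 2023.

\bibitem[Ji et~al.(2021)]{ji2021}
D.~Ji, R.~L. Logan IV, P.~Smyth, and M.~Steyvers. Active Bayesian assessment of black-box classifiers. In \emph{AAAI}, 2021. arXiv:2002.06532.

\bibitem[Kleinberg(2000)]{kleinberg2000}
J.~Kleinberg. The small-world phenomenon: An algorithmic perspective. In \emph{STOC}, 2000.

\bibitem[Kossen et~al.(2021)]{kossen2021}
J.~Kossen, S.~Farquhar, Y.~Gal, and T.~Rainforth. Active testing: Sample-efficient model evaluation. In \emph{ICML}, 2021.

\bibitem[Lee et~al.(2023)]{lee2023}
D.~Lee, X.~Huang, H.~Hassani, and E.~Dobriban. T-Cal: An optimal test for the calibration of predictive models. \emph{Journal of Machine Learning Research}, 24, 2023.

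\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113(2), 1999.

\bibitem[Mania et~al.(2019)]{mania2019}
H.~Mania, J.~Miller, L.~Schmidt, M.~Hardt, and B.~Recht. Model similarity mitigates test set overuse. In \emph{NeurIPS}, 2019.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Nguyen(2027)]{nguyen2027}
S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.

\bibitem[Sawade et~al.(2012)]{sawade2012}
C.~Sawade, N.~Landwehr, and T.~Scheffer. Active comparison of prediction models. In \emph{NeurIPS}, 2012.

\bibitem[Tomanek and Morik(2011)]{tomanek2011}
K.~Tomanek and K.~Morik. Inspecting sample reusability for active learning. In \emph{Workshop on Active Learning and Experimental Design}, PMLR 16, 2011.

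\bibitem[Wang(2026)]{wang2026}
J.~Z. Wang. The verification tax: Fundamental limits of AI auditing in the rare-error regime. arXiv:2604.12951, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Full Proof of Theorem~\ref{thm:reuse} and the Upper Bound in Theorem~\ref{thm:law}}
\label{app:upper}

Put $\lambda=\log(m+1)\ge1$ and $\tau'=\tau+1/m$. The normalizing constant of $\kappa_v$ is $\log(1+mv)+\log(1+m(1-v))$. Hence
\begin{equation}
\label{eq:kernel}
\frac1{\kappa_v(u)}\le2\lambda\Big(|u-v|+\frac1m\Big),\qquad \kappa_0(v)=\frac1{\lambda(v+1/m)}\ge\frac1{2\lambda}.
\end{equation}

\textbf{Step 1: Bins and cells.} Fix $b\ge1$ and let $B=\lceil\lambda b\rceil\le2\lambda b$. Set $r_i=((m+1)^{i/B}-1)/m$ for $0\le i\le B$. Each \emph{bin} $(r_{i-1},r_i]$ has $\kappa_0$-probability $1/B$, and
\begin{equation}
\label{eq:width}
r_i-r_{i-1}=(e^{\lambda/B}-1)(r_{i-1}+1/m)\le\frac2b\,(r_{i-1}+1/m).
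\end{equation}
Write $Q_i=Q(r_i)$. The distinct singletons $\{Q_i\}$ and the open intervals $(Q_i,Q_{i-1})$ partition $[Q(1),Q(0)]$. The \emph{cells} are those of these sets in which $q$ falls with positive probability. Using cells avoids splitting inputs of equal confidence. For a cell $S$ put
\[
\one_S=\one\{q\in S\},\qquad \gamma_S=\E[(Z-q)\one_S]=\E[\Delta(q)\one_S],\qquad T=\sum_S|\gamma_S|.
\]

The difference $\E[|\Delta(q)|\one_S]-|\gamma_S|$ vanishes unless $\Delta$ changes sign on $S$. In that case $S=(Q_i,Q_{i-1})$ for some $i$, the cell has probability at most $r_i-r_{i-1}$, and $|\Delta|\le L(Q_{i-1}-Q_i)$ on it. Summation by parts gives
\[
\sum_{i=1}^B r_{i-1}(Q_{i-1}-Q_i)\le\sum_{i=1}^{B-1}Q_i(r_i-r_{i-1})\le\int_0^1Q=\E q\le\eps .
\]
With \eqref{eq:width} and $m\eps\ge1$, this yields
\begin{equation}
\label{eq:bias}
0\le\ECE-T\le\frac{2L}b\Big(\eps+\frac1m\Big)\le\frac{4L\eps}b .
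\end{equation}

\textbf{Step 2: One observation.} Let $I_S$ be the union of the bins on which $Q$ takes some value in $S$, and let $\pi_S=\int_{I_S}\kappa_0$. Since $Q$ is monotone, $I_S$ is an interval, and each point lies in at most three of these intervals. Almost surely, $q\in S$ implies $R\in I_S$. Also $\pi_S\ge1/B$, and $|I_S|\le2\lambda\pi_S$ by \eqref{eq:kernel}.

For a labelled input in a batch with centre $V$, define a vector $W$ indexed by the cells:
\[
W_S=\frac{\one\{V\in I_S\}}{\pi_S}\left(\frac{Z\one_S}{\kappa_V(U)}-\E[q\one_S]\right).
\]
Expectations of expressions in $Z,q,R,U$ always refer to the population, so $\E[q\one_S]$ is known. Expectations involving $W$ refer to the batch. We have $\E[W_S\mid V]=\one\{V\in I_S\}\gamma_S/\pi_S$, and therefore
\[
T=\E\,\big\|\E[W\mid V]\big\|_1 .
\]

If $v\in I_S$ and $q\in S$, then $|U-v|\le|U-R|+|I_S|$. Moreover $\E[q\one_S]\le|I_S|$. Using $(x-y)^2\le x^2+y^2$ for $x,y\ge0$, and then \eqref{eq:kernel},
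\begin{align*}
3\sum_S\E W_S^2
&\le3\sum_S\pi_S^{-2}\int_{I_S}\kappa_0(v)\Big(\E\frac{Z\one_S}{\kappa_v(U)}+\E[q\one_S]^2\Big)\,dv\\
&\le3\sum_S\pi_S^{-1}\Big(2\lambda\,\E\big[Z\one_S(|U-R|+1/m+|I_S|)\big]+|I_S|\,\E[q\one_S]\Big)\\
&\le3\big(2\lambda\eps(B\tau'+2\lambda)+2\lambda\eps\big)\ \le\ 18\lambda^2\eps(1+b\tau')\ =:\ s^2 .
\end{align*}

\textbf{Step 3: Telescoping.} Let $\overline W_t$ be the average of the first $t$ vectors in a batch. Given $V$, these vectors are i.i.d.\ and supported on the same set of at most three coordinates. By Cauchy--Schwarz,
\begin{equation}
\label{eq:moments}
\E\|\overline W_1\|_1^2\le s^2,\qquad
\E\big\|\overline W_t-\E[W\mid V]\big\|_1^2\le\frac{s^2}t,\qquad
\E\|\overline W_{2t}-\overline W_t\|_1^2\le\frac{s^2}{2t}.
\end{equation}
From a batch of size $1$ compute $\|\overline W_1\|_1$. From a batch of size $2^j$ with $j\ge1$ compute $\|\overline W_{2^j}\|_1-\|\overline W_{2^{j-1}}\|_1$. Average these values over the batches of each size, and let $\widehat\ECE$ be the sum of the $J+1$ averages.

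The mean of $\widehat\ECE$ is $\E\|\overline W_{2^J}\|_1$, which is within $s2^{-J/2}$ of $T$ by \eqref{eq:moments}. The $j$th average has variance at most $s^22^{-j}/2^{J-j}=s^22^{-J}$. Since $(J+2)2^{J+1}>m$,
\[
\E(\widehat\ECE-T)^2\le(J+2)s^22^{-J}\lesssim\frac{\lambda^2s^2}m\lesssim\frac{\eps(1+b\tau')}{m'} .
\]

\textbf{Step 4: Optimization.} Take $b=\max\{1,(L^2\eps m'/\tau')^{1/3}\}$. By \eqref{eq:bias} and $\tau'\le2$, the root mean squared error is
\[
\lesssim\frac{L\eps}b+\sqrt{\frac{\eps(1+b\tau')}{m'}}\lesssim\sqrt{\frac\eps{m'}}+\Big(\frac{L\eps^2\tau'}{m'}\Big)^{1/3}.
\]
Since $L\le\sqrt{m/\eps}$ and $m'\le m$, we have $(L\eps^2/(mm'))^{1/3}\le\sqrt{\eps/m'}$. So $\tau'$ may be replaced by $\tau$. This proves Theorem~\ref{thm:reuse}. \hfill$\square$

\medskip
\textbf{Upper bound in Theorem~\ref{thm:law}.} Take a partition attaining $H$. For a part of diameter $\tau$, let $U$ be the ranking of any member and take
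\[
m=\Big\lceil C\log^4(1/\delta)\,\frac\eps{\delta^2}\Big(1+\frac\tau w\Big)\Big\rceil .
\]
The hypotheses of Theorem~\ref{thm:reuse} hold, and $1/w\le\delta^{-2}$. For large $C$, every member's root mean squared error is therefore at most $\delta/2$. Each estimate is then within $\delta$ with probability at least $3/4$. Medians over $O(\log K)$ independent benchmarks reduce the failure probability to $1/(3K)$ per model. Sum over the parts. \hfill$\square$

\medskip
\textbf{Passive sampling.} With $m$ i.i.d.\ labels, estimate each $\E[Z\one_S]$ by its empirical mean. There are at most $2B+1$ cells, so the expected error in $T$ is at most $\sum_S\sqrt{\E[Z\one_S]/m}\le\sqrt{(2B+1)\eps/m}$. With \eqref{eq:bias} and $b$ of order $1+1/w$, this shows that $\widetilde O(\eps\delta^{-2}(1+1/w))$ passive labels suffice.

\section{Full Proof of the Lower Bound in Theorem~\ref{thm:law}}
\label{app:lower}

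In every instance below, labels are binary and all models give the same answers. They therefore share one error indicator $Z$, and a query reveals only $Z$.

\subsection{Tools}

We cite two results.

\begin{fact}[{\citealp[Lemma 1]{cai2011}}, with Bernstein's estimate for polynomial approximation of $|u|$]
\label{fact:moments}
There is $\beta\in(0,1]$ such that for every integer $D\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $D$ and satisfy $\int|u|\,d\nu_0-\int|u|\,d\nu_1\ge\beta/D$.
\end{fact}

\begin{fact}[\citealp{frt2004}]
\label{fact:frt}
There is $C_0\ge1$ such that for every metric $d$ on at most $K$ points there is a random ultrametric $\rho\ge d$ with $\E\rho(j,k)\le C_0\log(K)\,d(j,k)$ for all $j,k$.
\end{fact}

Fact~\ref{fact:frt} extends to pseudometrics by identifying points at distance zero. By Carath\'eodory's theorem we may assume that $\rho$ takes at most $K^2$ values. We call these values \emph{types} and write $\omega_\rho$ for their probabilities. Balls below are closed and taken with respect to $d$.

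\begin{lemma}[Discrete Frostman Lemma]
\label{lem:frostman}
For $0<r\le1$ there is $\cN\subseteq[K]$ with $H_r(d)/7\le|\cN|\le2/r$ and
\begin{equation}
\label{eq:frostman}
|\cN\cap\Ball(k,2^ir)|\le2^i\qquad\text{for all }k\in[K]\text{ and integers }i\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cN$ be maximal under inclusion subject to \eqref{eq:frostman}. A ball of radius $2^ir\in[1,2)$ contains every point, so $|\cN|\le2/r$.

Call a ball \emph{full} if it gives equality in \eqref{eq:frostman}. Each $k\in\cN$ lies in the full ball $\Ball(k,r)$. Each $k\notin\cN$ lies in a full ball by maximality. Choose disjoint full balls greedily in order of decreasing radius. Tripling their radii gives a cover of $[K]$. The triple of a chosen ball of radius $2^ir$ costs at most $1+6\cdot2^i\le7\cdot2^i$, and the chosen ball contains $2^i$ points of $\cN$. Removing overlaps gives a partition of cost at most $7|\cN|$.
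\end{proof}

\subsection{Short leaderboards and choice of parameters}

We first show that $\msel\gtrsim\eps/\delta^2$ for every $d$. Give all models the same ranking. Let model~1 claim the constant error $\eps/2-2\delta$, and let the others claim $\eps/2+2\delta$. Let $Z$ be independent of the input, with mean equal to one of these two numbers. Each ECE is $0$ or $4\delta$, so selection determines which mean holds. Each query contributes at most $(4\delta)^2/(\eps/16)$ to the KL divergence. The chain rule and Pinsker's inequality give the claim.

Fix a large absolute constant $A_1$, and then a much larger one $A_2$. By the preceding paragraph we may assume $H>A_2\ell^6$. Put $\Gamma=K/\delta=e^\ell$. Since $H\le\min\{K,1+1/w\}$ and $L\le\eps/\delta$,
\begin{equation}
\label{eq:large}
\Gamma\ge A_2,\qquad A_2\ell^6/2\le1/w\le\eps^2/\delta^2 .
\end{equation}
Set
\[
D=\lceil5\ell\rceil,\qquad \alpha=\frac{16D\delta}\beta,\qquad r=A_1\ell^3w\le1,\qquad N=\lceil\Gamma^7\rceil .
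\]
Let $G=2^n$ be the least power of two with $G\ge3C_0\ell/r$. Take $\cN$ from Lemma~\ref{lem:frostman} and put $M=|\cN|$. We have $H_r\ge(w/r)H$, $M\le2/r$, $G\le6C_0\ell/r$ and $\alpha\le96\ell\delta/\beta$. For large $A_1$, these bounds and \eqref{eq:large} give
\begin{equation}
\label{eq:params}
\frac{H}{7A_1\ell^3}\le M\le\frac G2,\qquad G\le\Gamma^2,\qquad \frac{32G\alpha}\eps\le L,\qquad M\alpha^2\le\frac{\eps^2}{3000\,\ell}.
\end{equation}
In particular $16\delta\le\alpha\le\eps/50$ and $n\le3\ell$.

\subsection{A random leaderboard}

\textbf{Inputs.} There are $G$ \emph{anchors}, indexed by $g\in\{0,\dots,G-1\}$, each of mass $1/(2G)$. For each type $\rho$ there are $N$ \emph{items}, each of mass $\omega_\rho/(2N)$. The total number of items is at most $\Gamma^9$. Every input also carries an independent uniform tie-breaker $\xi\in[0,1]$, which does not affect its label.

\textbf{The code.} Each model $k$ assigns each input a \emph{level} $g_k\in\{0,\dots,G-1\}$. All models assign level $g$ to anchor $g$. For an item of type $\rho$, write $j\sim_ik$ when $\rho(j,k)\le2^ir$. Because $\rho$ is an ultrametric, these are equivalence relations, and they become coarser as $i$ grows. For each item, each $i=0,\dots,n-1$ and each $\sim_i$-class, draw an independent fair bit. Binary digit $i$ of $g_k$, with weight $2^i$, is the bit of the $\sim_i$-class of $k$. Each $g_k(x)$ is thus uniform, and on items of type $\rho$,
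\begin{equation}
\label{eq:close}
|g_j-g_k|\le\sum_{i\ge0:\ 2^ir<\rho(j,k)}2^i\le\frac{2\rho(j,k)}r .
\end{equation}

Call $c_k=\lfloor g_k/2\rfloor$ the \emph{block} and $\sigma_k=(-1)^{g_k}$ the \emph{sign}. Since $\rho\ge d$, \eqref{eq:frostman} shows that a $\sim_i$-class contains at most $2^i$ members of $\cN$. In particular the signs $\sigma_k(x)$, $k\in\cN$, are independent of each other and of all blocks.

\textbf{Models.} Put $q(g)=5\eps/8-g\eps/(8G)$. Model $k$ claims error $q(g_k)$ if $k\in\cN$, and $q(g_k)+\eps/4$ otherwise. Its ranking is $R_k=F_k(g_k+\xi)$, where $F_k$ is the distribution function of $g_k+\xi$ under $P$. The models depend only on the code, which we reveal to the auditor.

\textbf{Labels.} Anchor $g$ has the known error probability $2q(g)-\eps/2\in[\eps/2,3\eps/4]$. Draw independent coefficients $\theta_{k,c}\in[-\alpha,\alpha]$, one for each $k\in\cN$ and block $c$, independently of the code. For an item $x$ put
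\[
s(x)=\sum_{k\in\cN}\sigma_k(x)\,\theta_{k,c_k(x)} .
\]
Draw $Z_x$ once and for all, independently across items, with mean $\eps/2+s(x)$ clipped to $[0,1]$. Repeated queries of $x$ return this same value.

Under $\PP_0$, every $\theta_{k,c}/\alpha$ has law $\nu_0$. For $k\in\cN$, the law $\PP_k$ uses $\nu_1$ for the coefficients of model $k$ and $\nu_0$ for the others. For any fixed coefficients in $[-\alpha,\alpha]$ and any item $x$, Hoeffding's inequality for the signs and \eqref{eq:params} give
\begin{equation}
\label{eq:clip}
\Pr\big(|s(x)|>\eps/8\big)\le2\exp\Big(-\frac{\eps^2}{128M\alpha^2}\Big)\le\Gamma^{-20}.
\end{equation}

\begin{lemma}[Validity]
\label{lem:valid}
Let $k^*\in\cN$. With $\PP_{k^*}$-probability at least $0.99$, the construction is a $d$-leaderboard and $\ECE_k>\ECE_{k^*}+2\delta$ for all $k\ne k^*$.
\end{lemma}

\begin{proof}
\emph{Concentration.} For $k\in[K]$ define
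\[
a^\rho_{kg}=\frac GN\sum_{x\text{ of type }\rho}\one\{g_k(x)=g\},\qquad
z^\rho_{kg}=\frac GN\sum_{x\text{ of type }\rho}Z_x\one\{g_k(x)=g\}.
\]
Fix $\theta$. For an item of type $\rho$, let $\vartheta^\rho_{kg}$ be the mean of $s(x)$ given $g_k(x)=g$. Signs of models outside the $\sim_0$-class of $k$ average to zero. Hence $\vartheta^\rho_{kg}=(-1)^g\theta_{k',\lfloor g/2\rfloor}$ if that class contains some $k'\in\cN$, and $\vartheta^\rho_{kg}=0$ otherwise. For $k\in\cN$ we have $k'=k$ for every type.

By \eqref{eq:clip}, clipping changes the mean of $z^\rho_{kg}$ by at most $GM\alpha\Gamma^{-20}\le\delta/2$. Each statistic is an average of $N$ i.i.d.\ variables in $[0,G]$. It therefore deviates from its mean by more than $\delta/2$ with probability at most $2e^{-2\Gamma}$. There are at most $2\Gamma^5$ statistics. So with probability at least $0.995$, for all $\rho,k,g$,
\begin{equation}
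\label{eq:good}
|a^\rho_{kg}-1|\le\delta,\qquad |z^\rho_{kg}-\eps/2-\vartheta^\rho_{kg}|\le\delta .
\end{equation}
Assume \eqref{eq:good}. Then $z^\rho_{kg}\le\eps$. Let $a_{kg}$ and $z_{kg}$ be the $\omega$-weighted averages over types. In the next two paragraphs, expectations refer to the realized population.

\emph{Admissibility.} We have
\begin{equation}
\label{eq:mass}
P(g_k=g)=\frac{1+a_{kg}}{2G}\le\frac2G,\qquad
\E[Z\one\{g_k=g\}]=\frac{2q(g)-\eps/2+z_{kg}}{2G}\le\frac\eps G .
\end{equation}
Thus $\E Z\le\eps$. All claimed errors are at most $7\eps/8$. Moreover
\begin{equation}
\label{eq:gap}
\E[Z\mid g_k=g]-q(g)=\frac{(z_{kg}-\eps/2)-q(g)(a_{kg}-1)}{1+a_{kg}},
\end{equation}
which has absolute value at most $\alpha+2\delta\le2\alpha$. For $k\in\cN$ this is the calibration gap at level $g$. For other $k$ the gap is smaller by the constant $\eps/4$. Adjacent claimed errors differ by $\eps/(8G)$, so linear interpolation gives a version of the gap with Lipschitz constant at most $32G\alpha/\eps\le L$.

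\emph{Displacement.} Items of type $\rho$ have total mass $\omega_\rho/2$. Their error fraction is $G^{-1}\sum_gz^\rho_{kg}\le\eps$. By \eqref{eq:close} and Fact~\ref{fact:frt},
\[
\E|g_j-g_k|\le\frac{C_0\ell\,d(j,k)}r,\qquad \E\big[Z|g_j-g_k|\big]\le\frac{\eps C_0\ell\,d(j,k)}r .
\]
By \eqref{eq:mass}, $F_k$ is $(2/G)$-Lipschitz, and $\E[Zh(g_j+\xi)]\le(\eps/G)\int_0^Gh$ for every $h\ge0$. Also $\int|F_k-F_j|\le\E|g_k-g_j|$. Therefore
\[
\E\big[Z|R_k-R_j|\big]\le\frac2G\,\E\big[Z|g_k-g_j|\big]+\frac\eps G\int|F_k-F_j|\le\frac{3C_0\ell}{rG}\,\eps\,d(j,k)\le\eps\,d(j,k).
\]

\emph{Separation.} For $k\in\cN$, equations \eqref{eq:good}--\eqref{eq:gap} show that $\ECE_k$ is within $\delta$ of $T_k=G^{-1}\sum_c|\theta_{k,c}|$. This is an average of $G/2$ independent variables in $[0,\alpha/2]$. It deviates from its prior mean by more than $\delta$ with probability at most $2\exp(-4G\delta^2/\alpha^2)$. Since $G\ge M\ge A_2\ell^3/(7A_1)$ and $\alpha\lesssim\ell\delta$, the sum of these $M\le\Gamma$ probabilities is below $0.005$ for large $A_2$.

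For $k\in\cN\setminus\{k^*\}$, the prior mean of $T_k$ exceeds that of $T_{k^*}$ by at least $\alpha\beta/(2D)=8\delta$. Hence $\ECE_k-\ECE_{k^*}\ge4\delta$. For $k\notin\cN$ we have $\ECE_k\ge\eps/4-2\alpha\ge10\alpha$, while $\ECE_{k^*}\le\alpha$.
\end{proof}

\subsection{Each model needs a heavily queried block}

Fix an auditor that solves the selection problem with $m$ queries. We may assume that it never queries an anchor, whose label it can simulate, and never repeats an item. Put
\[
t=\Big\lfloor\frac{D\eps}{32e\alpha^2}\Big\rfloor .
\]
By \eqref{eq:large}, $t\gtrsim\eps/(\ell\delta^2)\gtrsim A_2\ell^5$. Say that $k\in\cN$ is \emph{exposed} if the auditor queries more than $t$ items in a single block of model $k$.

\begin{lemma}[Indistinguishability]
\label{lem:hidden}
Let $\hat k$ be the auditor's output. For every $k\in\cN$,
\[
\PP_k(\hat k=k)\le\PP_0(\hat k=k)+\PP_0(k\text{ is exposed})+2/\Gamma .
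\]
\end{lemma}

\begin{proof}
Stop the auditor when it requests a query that would expose $k$, before that query is answered. The \emph{view} consists of the code, the auditor's randomness and the stopped transcript. The event $\{\hat k=k\}\cup\{k\text{ is exposed}\}$ is determined by the view. It suffices to show that the laws of the view under $\PP_0$ and $\PP_k$ are within $2/\Gamma$ in total variation.

Change the priors of the $G/2$ coefficients of model $k$ one at a time. Consider the step that changes $\theta=\theta_{k,c}$. Condition on the code, the auditor's randomness and all other coefficients; their joint law is unchanged by this step. Let $\mu_x$ be the value of $\eps/2+s(x)$ at $\theta=0$. By \eqref{eq:clip}, except with probability $\Gamma^{-11}$, all $\mu_x$ lie in $[3\eps/8,5\eps/8]$. In that case no clipping occurs for any $|\theta|\le\alpha$, and $\mu_x(1-\mu_x)\ge\eps/8$.

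Let $\mathbb Q$ be the law of the stopped transcript at $\theta=0$. Let $x_1,x_2,\dots$ be the answered queries in block $c$ of model $k$, in order. There are at most $t$ of them. Put
\[
u_i=\frac{\sigma_k(x_i)(Z_{x_i}-\mu_{x_i})}{\mu_{x_i}(1-\mu_{x_i})},
\]
with $u_i=0$ if there is no $i$th such query. The likelihood ratio of the transcript at $\theta$ with respect to $\mathbb Q$ is
\[
\prod_{i=1}^t(1+\theta u_i)=\sum_{j=0}^t\theta^j\,\Pi_j^{(t)},
\]
where $\Pi_j^{(i)}$ is the $j$th elementary symmetric polynomial in $u_1,\dots,u_i$.

Under $\mathbb Q$ the $u_i$ are martingale differences with conditional variance at most $8/\eps$. The two terms in the recursion $\Pi_j^{(i)}=\Pi_j^{(i-1)}+u_i\Pi_{j-1}^{(i-1)}$ are thus orthogonal. By induction, $\E_{\mathbb Q}(\Pi_j^{(t)})^2\le\binom tj(8/\eps)^j$. The terms with $j\le D$ cancel between the two priors, by Fact~\ref{fact:moments}. The conditional total variation distance is therefore at most
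\[
\sum_{j>D}\alpha^j\sqrt{\binom tj\Big(\frac8\eps\Big)^j}\le\sum_{j>D}\Big(\frac{8et\alpha^2}{\eps j}\Big)^{j/2}\le\sum_{j>D}2^{-j}=2^{-D}\le\Gamma^{-3}.
\]
Summing over the steps gives at most $(G/2)(\Gamma^{-3}+\Gamma^{-11})\le2/\Gamma$.
\end{proof}

\subsection{One query helps few models}

\begin{lemma}[Tree Code]
\label{lem:code}
With probability at least $0.99$ over the code, every set $\mathcal X$ of at most $m$ items and every choice of target blocks $(c_k^*)_{k\in\cN}$ satisfy
\[
\sum_{x\in\mathcal X}\#\{k\in\cN:c_k(x)=c_k^*\}\le C\ell^2(m+M).
\]
\end{lemma}

\begin{proof}
Fix the targets and one item. A block specifies digits $1,\dots,n-1$ of a level. For $S\subseteq\cN$, let $\Sigma_i(S)$ count the models in $S$ whose digits $1,\dots,i$ agree with their target. We claim that for $0\le i\le n-1$ and every $S\subseteq\cN$,
\begin{equation}
\label{eq:mgf}
\log\E\,e^{\Sigma_i(S)/n}\le\frac{|S|\,2^{-i}}{n-i}.
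\end{equation}
For $i=0$ this is an equality. Assume it for some $i\le n-2$. Distinct $\sim_{i+1}$-classes use disjoint bits for digits $1,\dots,i+1$. Both sides of \eqref{eq:mgf} at $i+1$ are therefore additive over these classes, and we may assume that $S$ lies in one class. Then $|S|\le2^{i+1}$.

Split $S=S_0\cup S_1$ according to digit $i+1$ of the target. The fair bit of the class, which is independent of the lower digits, decides whether $\Sigma_{i+1}(S)$ equals $\Sigma_i(S_0)$ or $\Sigma_i(S_1)$. Put
\[
y_b=\frac{|S_b|\,2^{-i}}{n-i},\qquad y=\frac{y_0+y_1}2=\frac{|S|\,2^{-i-1}}{n-i}\le\frac1{n-i}.
\]
Then
\[
\E\,e^{\Sigma_{i+1}(S)/n}\le\frac{e^{y_0}+e^{y_1}}2\le e^y\cosh y\le e^{y(1+y/2)}\le\exp\Big(\frac{|S|\,2^{-i-1}}{n-i-1}\Big).
\]
This proves \eqref{eq:mgf}. Since $M\le2^{n-1}$, it gives $\E\,e^{\Sigma_{n-1}(\cN)/n}\le e$.

Different items have independent codes. For fixed $\mathcal X$ and targets, Markov's inequality shows that the sum in the lemma exceeds $n(m+u)$ with probability at most $e^{-u}$. There are at most $\Gamma^{10m}$ sets $\mathcal X$ and $\Gamma^{2M}$ choices of targets. Take $u=10m\ell+2M\ell+5$ and use $n\le3\ell$.
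\end{proof}

\subsection{Completing the proof}

Let $M_{\mathrm{exp}}$ be the number of exposed models. Lemma~\ref{lem:valid} gives $\PP_k(\hat k=k)\ge0.99\cdot\frac23=0.66$ for each $k\in\cN$. Summing Lemma~\ref{lem:hidden} over $\cN$ gives
\[
0.66\,M\le1+\E_0M_{\mathrm{exp}}+2M/\Gamma .
\]
Both $M$ and $\Gamma$ are large when $A_2$ is, so $\E_0M_{\mathrm{exp}}\ge M/2$.

Apply Lemma~\ref{lem:code} to the set of queried items, giving each exposed model a target block that contains more than $t$ of them. This shows that
\[
\E_0M_{\mathrm{exp}}\le0.01\,M+\frac{C\ell^2(m+M)}t .
\]
Since $t\gtrsim A_2\ell^5$, the two bounds and \eqref{eq:params} yield
\[
m\ \ge\ M\Big(\frac{0.49\,t}{C\ell^2}-1\Big)\ \gtrsim\ \frac{Mt}{\ell^2}\ \gtrsim\ \frac{H\eps}{\ell^6\delta^2}.
\]
This is the lower bound in Theorem~\ref{thm:law}. \hfill$\square$

\end{document}
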